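# Refined Complexity Bounds for Exact Planning in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov decision process (MDP) with $m$ state-action pairs can be solved exactly with $\mathrm{poly}(m,\log\frac1{1-\gamma})$ arithmetic operations. This guarantee is lost as the discount factor $\gamma$ tends to one, and its known substitutes restrict the entire MDP. We show that $1/(1-\gamma)$ can be replaced by the ergodicity coefficient of the group inverse of *one optimal policy*. More generally, in an arbitrary MDP, $\mathrm{poly}(m,\log K)$ operations suffice to find a policy that is at least as good, in every state, as all policies whose coefficient is at most $K$. The count does not depend on the rewards, the transition probabilities or the discount factor, and the result extends to average rewards. In particular, planning is strongly polynomial whenever some optimal policy has at most exponential mixing time.

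## 1. Introduction

In [1] Ye gave an interior-point algorithm that solves a discounted MDP with a number of arithmetic operations polynomial in $m$ and $\log\frac1{1-\gamma}$. In [2] he proved a bound polynomial in $m$ and $\frac1{1-\gamma}$ for policy iteration, which was sharpened in [3, 4]. For a fixed discount factor these algorithms are *strongly polynomial*: their operation counts do not depend on the numerical data.

All of these bounds diverge as $\gamma\to1$. Whether MDPs admit a strongly polynomial algorithm regardless of the discount factor is a long-standing question [2], and the standard methods face obstacles. Howard's policy iteration can take exponentially many steps [5], even on deterministic MDPs [6]. The straight line complexity, which governs path-following interior-point methods, can be exponential as well [7].

Several studies remove the dependence on $\gamma$ under structural assumptions. Deterministic MDPs are treated in [8, 9]. The bounds in [10, 11] require a renewal state that every policy reaches quickly. Those in [4] involve the largest transient and recurrence times over all policies. General linear programming methods [12, 13, 14] depend on a condition number of the whole constraint matrix, which can be arbitrarily large even when every policy mixes rapidly.

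These results do not cover bounded mixing time, the usual assumption in average-reward reinforcement learning. For example, take three states, and let each action move to a uniform state in a chosen pair. Every policy mixes in two steps, yet every state is transient under some policy. To our knowledge it has been open whether mixing makes planning strongly polynomial, both when all policies mix and when only an optimal one does.

In this paper we answer both questions affirmatively, with only a polylogarithmic dependence on the mixing time. The starting point is an idea of Dai and Gluzman [15]. They treated discounting as a modification of the transition matrix, and replaced $1/(1-\gamma)$ in the policy improvement bound by an ergodicity coefficient of just one of the two policies being compared. We turn this into an exact algorithm in two steps. First, a bound on that coefficient implies that the policy becomes short-lived once at most one state per communicating class is cut. Second, rounding transition probabilities down acts as extra discounting, and its effect on a short-lived policy is controlled by that policy alone. Each rounded problem then settles a state or eliminates an action.

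The scheme of projecting, rounding and fixing a variable is due to Tardos [12], and parametric search is due to Megiddo [16]. Competing with all policies of a given mixing time goes back to Kearns and Singh [17], whose guarantee is approximate and polynomial in the mixing time. We do not settle the question of [2] for arbitrary MDPs. Section 4 describes the instances that remain.

## 2. Preliminaries

An MDP has a set $\mathcal X$ of $n$ states and a set $\mathcal A$ of $m\ge n$ actions. Each action $a$ belongs to one state $x_a$ and has a reward $r_a\in\mathbb R$ and a distribution $P(\cdot|a)$ of the next state. A *policy* $\pi$ selects one action in each state. Its transition matrix is $P^\pi$ and its reward vector is $r^\pi$. No unichain or communication assumption is made.

We write $e$ for the vector of ones and $\mathrm{sp}(f)=\max f-\min f$. Inequalities between vectors or matrices are entrywise. For $S\subseteq\mathcal X$, the principal submatrix of $M$ on $S$ is $M_S$.

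An *operation* is an addition, subtraction, multiplication, division or comparison. Rational data are given by numerators and denominators. An algorithm is strongly polynomial if it uses $\mathrm{poly}(m)$ operations and, on rational input, all its numbers have polynomial bit size. We use two classical facts. Linear systems can be solved in strongly polynomial time [18], and rational linear programs can be solved with polynomially many bit operations [19].

### 2.1. MDPs with discounted returns and average rewards

For $\gamma\in[0,1)$ the value function of $\pi$ is $V^\pi_\gamma:=(I-\gamma P^\pi)^{-1}r^\pi$. Its vector of long-run average rewards is $\eta^\pi=\lim_{\gamma\to1}(1-\gamma)V_\gamma^\pi$, see [20]. As in [15], we fix a distribution $\mu$ and define the discounted transition matrix
$$P_\gamma^\pi:=\gamma P^\pi+(1-\gamma)e\mu^T. \tag{1}$$
It has a single recurrent class when $\gamma<1$.

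The next lemma is a standard reduction of average rewards to discounted returns; compare [21].

**Lemma 1.** *For a rational MDP one can compute, in strongly polynomial time, a number $\gamma_0<1$ such that the sign of $V^\sigma_\gamma(x)-V^\pi_\gamma(x)$ is constant on $[\gamma_0,1)$ for all policies $\sigma,\pi$ and states $x$.*

**Proof of Lemma 1.** Let $Q$ be the product of all denominators, $R=\max_a|Qr_a|$, and $s=1-\gamma$. Apply Cramer's rule to
$$\big(Q(I-P^\pi)+sQP^\pi\big)V^\pi_\gamma=Qr^\pi.$$
It expresses $V_\gamma^\pi(x)$ as a ratio of two integer polynomials in $s$. The absolute values of the coefficients of each sum to at most $(3Q+R)^n$, and the denominator is positive on $(0,1]$.

The numerator of $V^\sigma_\gamma(x)-V^\pi_\gamma(x)$ therefore has absolute coefficient sum at most $B=2(3Q+R)^{2n}$. Either it vanishes identically, or its lowest nonzero term determines its sign for $0<s\le 1/(2B)$. Take $\gamma_0=1-1/(2B)$. ∎

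### 2.2. MDPs with termination

In a *terminating MDP* each action has a row vector $p_a\ge0$ with $p_ae<1$. After action $a$, the process moves to $y$ with probability $p_a(y)$ and ends with the remaining probability. A discounted MDP is the case $p_a=\gamma P(\cdot|a)$. A *stop action* is an action with $p_a=0$.

Let $M^\pi$ be the matrix with rows $p_{\pi(x)}$. The value, the expected lifetime and the advantage function of a policy $\pi$ are
$$V^\pi:=(I-M^\pi)^{-1}r^\pi,\qquad t^\pi:=(I-M^\pi)^{-1}e,\qquad A^\pi(a):=r_a+p_aV^\pi-V^\pi(x_a).$$
Since $(I-M^\pi)^{-1}\ge0$, for every vector $v$ and scalar $c$,
$$v\le r^\pi+M^\pi v-ce\quad\Longrightarrow\quad v+c\,t^\pi\le V^\pi. \tag{2}$$
The implication also holds with both inequalities reversed.

A *history* is a sequence $H=(x_0,a_0,\dots,x_j)$ of possible transitions, starting in any state. A *strategy* $\xi$ assigns to every history an action of its last state. We let $V^\xi(H)$ be the expected total reward still to be collected when $\xi$ is followed after $H$. Some policy is optimal among all strategies from all states [20]. We call $\xi$ **$T$-short** if, after every history, it plays at most $T$ further actions in expectation. A policy with $t^\pi\le Te$ is $T$-short.

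We combine policies by the familiar switching rule.

**Lemma 2.** *Let $\sigma$ be a policy of a terminating MDP $\mathcal M$. Obtain $\mathcal M'$ by deleting any number of actions and giving any number of states $x$ a stop action with reward $V^\sigma(x)$. Let $\sigma'$ be a policy of $\mathcal M'$ with value $V'$. Define the* merge *$\sigma''$ to equal $\sigma'$ where $V'>V^\sigma$, and $\sigma$ elsewhere. Then $\sigma''$ is a policy of $\mathcal M$, and $V^{\sigma''}\ge\max\{V^\sigma,V'\}$.*

**Proof of Lemma 2.** If $\sigma'(x)$ is a new stop action, then $V'(x)=V^\sigma(x)$, so $\sigma''$ does not use it. The vector $v=\max\{V^\sigma,V'\}$ satisfies $v\le r^{\sigma''}+M^{\sigma''}v$. Apply (2). ∎

A deterministic algorithm for terminating MDPs is **linear** if it accesses the reward vector $r$ only by querying the sign of $c^Tr$, for vectors $c$ that it has computed. It stores a linear function of $r$, such as $V^\sigma(x)$, by its coefficient vector.

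A linear algorithm with an integer parameter $T\ge2$ is **efficient** if it uses $\mathrm{poly}(m,\log T)$ operations and queries and, for rational $p$, stores only numbers of bit size polynomial in $\log T$ and the size of $p$. Evaluating and merging policies are efficient linear algorithms.

## 3. Novel Complexity Bounds

For comparison, we first recall the bound of [1].

**Lemma 3.** *An optimal policy of a discounted MDP can be found with $\mathrm{poly}(m,\log\frac1{1-\gamma})$ operations.*

Combined with Lemma 1, this bound depends on the bit size of the data. We replace $1/(1-\gamma)$ by a quantity that stays bounded as $\gamma\to1$.

For every stochastic matrix $P$, the matrix $L=I-P$ has a group inverse $D$, determined by $LDL=L$, $DLD=D$ and $DL=LD$. It satisfies $De=0$ and
$$(I-P)D=I-P^\infty, \tag{3}$$
where $P^\infty$ is the Cesàro limit of the powers of $P$ [22]. The one-norm ergodicity coefficient [23] of a matrix $G$ is
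$$\tau_1[G]:=\max_{\|u\|_1=1,\ u^Te=0}\|G^Tu\|_1=\tfrac12\max_{x,y}\|G(x,\cdot)-G(y,\cdot)\|_1.$$
If $G$ has equal row sums, the second expression gives
$$\mathrm{sp}(Gf)\le\tau_1[G]\,\mathrm{sp}(f). \tag{4}$$

Let $D^\pi$ and $D^\pi_\gamma$ be the group inverses of $I-P^\pi$ and $I-P^\pi_\gamma$. It is shown in [15] that $\tau_1[D^\pi_\gamma]=\tau_1[(I-\gamma P^\pi)^{-1}]$. We define
$$\kappa_\gamma^\pi:=\min\big\{\tau_1[D_\gamma^\pi],\ \tau_1[D^\pi]\big\}.$$
The first term is at most $1/(1-\gamma)$. The second does not depend on $\gamma$ and is finite even for periodic or multichain policies.

Call a policy $\pi$ of a terminating MDP **$(k,T)$-anchored** if every communicating class $C$ of $M^\pi$ contains a set $Z$ of at most $k$ *anchors* such that
$$(I-M^\pi_{C\setminus Z})^{-1}e\le Te.$$
Here the classes are the strongly connected components of the graph of $M^\pi$. The condition says that, from $C\setminus Z$, the process reaches an anchor, leaves $C$ or ends within $T$ expected steps.

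**Lemma 4.** *If $\kappa^\pi_\gamma\le K$, then $\pi$ is $(1,nK)$-anchored for $M^\pi=\gamma P^\pi$.*

**Proof of Lemma 4.** Let $P$ be whichever of $P^\pi$ and $P_\gamma^\pi$ has a group inverse $D$ of $I-P$ with $\tau_1[D]\le K$. In both cases $M^\pi\le P$.

In each recurrent class of $P$ choose a state whose stationary probability in that class is at least $1/n$. Let $Z$ be the set of chosen states. It meets each class of $M^\pi$ at most once; for $P=P^\pi_\gamma$ this is because $|Z|=1$.

Each row of $P^\infty$ is a mixture of the stationary distributions of the recurrent classes, so $P^\infty\mathbf 1_Z\ge e/n$. Put $\varphi=D\mathbf 1_Z$ and $\psi=n\big((\max\varphi)e-\varphi\big)$. By (4), $0\le\psi\le nKe$. By (3), $\psi\ge e+P\psi$ outside $Z$. Hence, on any set $S$ disjoint from $Z$, we have $\psi\ge e+M^\pi_S\psi$. This gives $(I-M_S^\pi)^{-1}e\le nKe$. ∎

Our main result makes no assumption on the MDP.

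**Theorem 1.** *There is an algorithm that, given an MDP, a discount factor $\gamma\in[0,1)$ and an integer $K\ge2$, returns a policy $\sigma$ such that*
$$V^\sigma_\gamma\ge V^\pi_\gamma\qquad\text{for every policy }\pi\text{ with }\kappa_\gamma^\pi\le K.$$
*It uses $\mathrm{poly}(m,\log K)$ operations. On rational input, all its numbers have polynomial bit size.*

By Lemma 4, Theorem 1 is the case $k=1$, $T=nK$ of the following statement.

**Theorem 2.** *For every fixed $k\ge0$ there is an efficient linear algorithm that, given a terminating MDP and $T$, returns a policy $\sigma$ with $V^\sigma\ge V^\pi$ for every $(k,T)$-anchored policy $\pi$.*

The proof uses three lemmas. The first is a policy improvement bound for the solution of a rounded problem.

**Lemma 5.** *There is an efficient linear algorithm that, given a terminating MDP and $T$, returns a policy $\sigma$ with the following property. If a $T$-short strategy exists, then there is $\Delta\ge0$ such that:*

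*(a) for every $T$-short strategy $\xi$ and every history $H$ ending in a state $x$,*
$$V^\sigma(x)-V^\xi(H)\ \ge\ \Delta\Big(\frac{t^\sigma(x)}{6T}-1\Big);$$

*(b) if $t^\sigma\le6Te$, then $\min_aA^\sigma(a)\le-\Delta$.*

**Proof of Lemma 5.** *Projection.* Let $w\in\mathbb R^n$ minimize
$$\sum_a\big(r_a+p_aw-w(x_a)\big)^2.$$
The coefficient matrix has rank $n$, because the rows of any policy form the invertible matrix $M^\pi-I$. Thus $w$ is a linear function of $r$, found from one linear system. Let $\bar r_a=r_a+p_aw-w(x_a)$ and $\varepsilon=\max_a|\bar r_a|$.

By telescoping, replacing $r$ with $\bar r$ subtracts $w(x)$ from the value of every strategy after every history ending in $x$. It changes neither the advantages nor the differences in (a).

If $\varepsilon=0$, any policy satisfies the lemma with $\Delta=0$. Otherwise we work with the rewards $\bar r/\varepsilon$, again denoted by $r$; this only rescales $\Delta$. Now $\max_a|r_a|=1$. For any policy $\sigma$, the vector $A^\sigma$ is the residual of the least squares problem at $V^\sigma$. So $\sum_aA^\sigma(a)^2\ge\sum_ar_a^2\ge1$, and therefore
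$$\max_a|A^\sigma(a)|\ge1/m. \tag{5}$$

*Rounding.* Set
$$\delta=\frac1{30mT},\qquad \Delta=3\delta T=\frac1{10m},\qquad N=\frac{4nT}{\delta},$$
and define
$$\tilde r_a=\delta\big(\lfloor r_a/\delta\rfloor-1\big),\qquad \tilde p_a(y)=\frac{\lfloor Np_a(y)\rfloor}{N}.$$
Then
$$\delta\le r_a-\tilde r_a\le2\delta,\qquad 0\le\tilde p_a\le p_a,\qquad (p_a-\tilde p_a)e\le\frac{\delta}{4T}. \tag{6}$$
Each floor is found by bisection with $O(\log N)$ comparisons. For the rewards, these are sign queries on the linear functions $\bar r_a-j\delta\varepsilon$ with $j$ an integer.

The rounded MDP is terminating, and its entries have $O(\log(mT))$ bits. We compute its optimal value $v$ and an optimal policy $\sigma$ by linear programming, and return $\sigma$. This is an efficient linear algorithm.

*A perturbation bound.* Let $\xi$ be $U$-short for some $U\ge1$. Let $\tilde V^\xi(H)$ be its value when the process continues after $H$ in the rounded MDP, and put $F=V^\xi-\tilde V^\xi$. With $a=\xi(H)$,
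$$F(H)=(r_a-\tilde r_a)+\sum_y(p_a-\tilde p_a)(y)\,V^\xi(H,a,y)+\sum_y\tilde p_a(y)\,F(H,a,y).$$
Since $|V^\xi|\le U$, the first two terms sum to at most $2\delta+\delta U/(4T)$. Unroll the identity, using that the expected lifetime under $\tilde p$ is at most $U$. As $\tilde V^\xi(H)\le v(x)$ for $H$ ending in $x$, we obtain
$$V^\xi(H)\le v(x)+2\delta U+\frac{\delta U^2}{4T}. \tag{7}$$

*Part (a).* With $U=T$, inequality (7) gives $V^\xi(H)\le v(x)+\Delta$. A $T$-short strategy exists and its values are at least $-T$, so $v\ge-2Te$. Writing $\tilde M^\sigma$ for the rounded matrix of $\sigma$, we get from (6)
$$v=\tilde r^\sigma+\tilde M^\sigma v\le r^\sigma-\delta e+M^\sigma v+\frac{\delta}{4T}\cdot2Te=r^\sigma+M^\sigma v-\frac\delta2e.$$
By (2) and $\delta/2=\Delta/(6T)$,
$$V^\sigma\ge v+\frac{\Delta}{6T}\,t^\sigma. \tag{8}$$
Together with $V^\xi(H)\le v(x)+\Delta$, this proves (a).

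*Part (b).* Suppose $t^\sigma\le6Te$ and fix an action $a$. The strategy that plays $a$ at the history $(x_a)$, and follows $\sigma$ at all other histories, is $7T$-short. By (7) and (8),
$$V^\sigma(x_a)+A^\sigma(a)\le v(x_a)+14\delta T+\tfrac{49}{4}\delta T<V^\sigma(x_a)+\frac1m.$$
So every advantage is smaller than $1/m$. By (5), some advantage is at most $-1/m\le-\Delta$. ∎

Either outcome of Lemma 5 is useful. Where $\sigma$ is long-lived, it is already at least as good as all short strategies. If it is short-lived everywhere, it can replace a poor action at a constant-factor cost in lifetime.

**Lemma 6.** *There is an efficient linear algorithm that, given a terminating MDP $\mathcal M$ and $T$, returns a policy whose value at every state is at least that of every $T$-short strategy.*

**Proof of Lemma 6.** Compute $\sigma$ by Lemma 5 and apply the first case that holds.

1. If $t^\sigma(y)>6T$ for some state $y$, form $\mathcal M'$ by replacing all actions of $y$ with one stop action of reward $V^\sigma(y)$.
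2. If $\min_aA^\sigma(a)<0$, form $\mathcal M'$ by deleting an action $b$ that attains the minimum. The policy $\sigma$ does not use $b$, since its own actions have advantage zero.
3. Otherwise return $\sigma$.

In cases 1 and 2, call the algorithm on $(\mathcal M',7T)$ and return the merge of its output with $\sigma$.

*Complexity.* Consider the number of actions plus the number of non-stop actions. Case 2 decreases it. So does case 1, because $t^\sigma(y)>1$ means that $\sigma(y)$ is not a stop action. The recursion therefore has depth at most $2m$. Its parameter stays below $7^{2m}T$, whose logarithm is $O(m+\log T)$.

In every call, each transition row is an original row or zero. The rewards of a call are obtained from those of its parent by a matrix whose rows are unit vectors or come from $(I-M^\sigma)^{-1}$. A product of at most $2m$ such matrices has polynomial bit size. Hence the algorithm is linear and efficient.

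*Correctness.* Let $\xi$ be a $T$-short strategy of $\mathcal M$. In case 3, Lemma 5(b) forces $\Delta=0$, and Lemma 5(a) gives the claim. In the other cases, by induction and Lemma 2, it suffices to find a $7T$-short strategy $\xi'$ of $\mathcal M'$ that is at least as good as $\xi$ from every state.

In case 1, let $\xi'$ follow $\xi$ until it visits $y$, and stop there. This strategy is $T$-short. By Lemma 5(a), $V^\sigma(y)\ge V^\xi(H)$ for every history $H$ ending in $y$, so stopping loses nothing.

In case 2, let $\xi'$ follow $\xi$ until $\xi$ first prescribes $b$, and follow $\sigma$ from that moment on. Its expected remaining lifetime is always at most $T+6T$. Let $H$ be a history at which the switch occurs. By parts (a) and (b) of Lemma 5,
$$
\begin{aligned}
V^\xi(H)&=r_b+\sum_yp_b(y)V^\xi(H,b,y)\le r_b+p_bV^\sigma+\Delta\\
&=V^\sigma(x_b)+A^\sigma(b)+\Delta\le V^\sigma(x_b).
\end{aligned}
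$$
So the switch loses nothing either. ∎

Next we allow anchors. For $Z\subseteq\mathcal X$, let $t_Z^\pi$ be the expected lifetime of $\pi$ after setting $p_a(z)=0$ for all $a$ and all $z\in Z$.

**Lemma 7.** *For every fixed $k$ there is an efficient linear algorithm that, given a terminating MDP $\mathcal M$, a set $Z$ of $k$ states and $T$, returns a policy $\sigma$ with $V^\sigma\ge V^\pi$ for every policy $\pi$ satisfying $t^\pi_Z\le Te$.*

**Proof of Lemma 7.** We use induction on $k$. The case $k=0$ follows from Lemma 6.

For $k\ge1$, fix $z\in Z$ and put $q_a=p_a(z)$. For $u\in\mathbb R$, let $\mathcal M(u)$ be the MDP with rewards $r+uq$ in which every $p_a(z)$ is set to zero. In it, entering $z$ ends the process with payoff $u$. Let $W^\pi_u$ be the value of $\pi$ in $\mathcal M(u)$. It is nondecreasing in $u$, and it equals $V^\pi$ at $u=u_\pi:=V^\pi(z)$. Moreover,
$$W_u^\pi=r^\pi+M^\pi W_u^\pi+\big(u-W_u^\pi(z)\big)M^\pi(\cdot,z).$$
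So (2) and its reverse give, for every policy $\pi$,
$$W_u^\pi(z)\ge u\ \Rightarrow\ V^\pi\ge W^\pi_u,\qquad\quad W_u^\pi(z)<u\ \Rightarrow\ u_\pi<u. \tag{9}$$

Call $\pi$ a *competitor* if $t_Z^\pi\le Te$. Let $\sigma_u$ be the output of the algorithm for $k-1$ on $(\mathcal M(u),Z\setminus\{z\},T)$. By induction, $W_u^{\sigma_u}\ge W_u^\pi$ for every competitor $\pi$.

Call $u$ *accepted* if $W_u^{\sigma_u}(z)\ge u$, and *rejected* otherwise. By (9), every competitor $\pi$ satisfies:

- (i) If $u$ is rejected, then $u_\pi<u$. In particular, $u_\pi$ is accepted.
- (ii) If $u$ is accepted and $u\ge u_\pi$, then $V^{\sigma_u}\ge W_u^{\sigma_u}\ge W_u^\pi\ge V^\pi$.

Acceptance need not be monotone in $u$, but (i) and (ii) suffice for parametric search [16]. Maintain a nonempty open interval $(\alpha,\omega)$, initially $\mathbb R$. A finite $\alpha$ is always accepted, and a finite $\omega$ is always rejected.

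Simulate the algorithm for $k-1$ with $u$ unspecified. Each of its queries asks for the sign of $c^Tr+u\,c^Tq$. If $c^Tq=0$, we query $c^Tr$. Otherwise let $u_0=-c^Tr/c^Tq$. If $u_0\in(\alpha,\omega)$, we compute $\sigma_{u_0}$ by a separate run. We then set $\alpha=u_0$ if $u_0$ is accepted, and $\omega=u_0$ if it is rejected. In all cases the queried sign is now constant on $(\alpha,\omega)$, and the simulation continues with that sign.

The simulation ends with a policy $\sigma'$ that equals $\sigma_u$ for all $u$ in the final interval. We return the merge, in $\mathcal M$, of $\sigma'$ and $\sigma_\alpha$. If $\alpha=-\infty$, we return $\sigma'$.

Let $\pi$ be a competitor. By (i), $u_\pi<\omega$. If $u_\pi\le\alpha$, then $V^{\sigma_\alpha}\ge V^\pi$ by (ii). Otherwise $\sigma'=\sigma_{u_\pi}$, and $V^{\sigma'}\ge V^\pi$ by (i) and (ii). Lemma 2 then gives correctness.

The simulated run is an actual run for every $u$ in the final interval. It therefore makes polynomially many queries, and each causes at most one separate run. Every $u_0$ is a linear function of $r$ with coefficients of polynomial size. A query $c'$ of the run at $u_0$ becomes the query $c'-(c'^Tq/c^Tq)\,c$ on $r$. The acceptance tests and the comparisons with $\alpha$ and $\omega$ are sign queries as well. Thus the algorithm is linear and efficient. ∎

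**Proof of Theorem 2.** Start from any policy $\sigma$ and perform $n$ sweeps. In each sweep, do the following for every $Z\subseteq\mathcal X$ with $|Z|\le k$:

1. Form $\mathcal M'$ from the original MDP by giving every state $x$ a stop action with reward $V^\sigma(x)$.
2. Run the algorithm of Lemma 7 on $(\mathcal M',Z,T+2)$.
3. Replace $\sigma$ by its merge with the output.

There are at most $n(n+1)^k$ calls. The stop rewards are always values of policies of the original MDP, so bit sizes do not accumulate. The algorithm is therefore linear and efficient. By Lemma 2, $V^\sigma$ never decreases.

Let $\pi$ be $(k,T)$-anchored. Order its classes $C_1,C_2,\dots$ so that transitions from $C_i$ lead only to classes $C_j$ with $j\le i$. We show by induction that $V^\sigma\ge V^\pi$ on $C_1\cup\dots\cup C_i$ after sweep $i$.

Consider the call of sweep $i$ in which $Z$ is the anchor set of $C_i$. Let $\pi'$ be the policy of $\mathcal M'$ that agrees with $\pi$ on $C_i$ and uses the new stop actions elsewhere. When entering $Z$ ends the process, $\pi'$ plays at most one action in $Z$, at most $T$ expected actions in $C_i\setminus Z$, and at most one action outside $C_i$. Hence $t_Z^{\pi'}\le(T+2)e$.

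Let $V'$ be the value of $\pi'$. On the earlier classes, $V'=V^\sigma\ge V^\pi$ by induction. On $C_i$ we therefore have $V'-V^\pi\ge M^\pi_{C_i}(V'-V^\pi)$, which implies $V'\ge V^\pi$. By Lemmas 7 and 2, the updated $\sigma$ has value at least $V'$. This completes the induction. ∎

For exact optimization, no bound $K$ has to be known.

**Corollary 1.** *Let $\kappa^*$ be the minimum of $\kappa^\pi_\gamma$ over the optimal policies of a discounted MDP. An optimal policy can be found with $\mathrm{poly}(m,\log(2+\kappa^*))$ operations, without knowledge of $\kappa^*$.*

**Proof of Corollary 1.** Apply Theorem 1 with $K=2^{2^i}$ for $i=0,1,\dots$. Stop when the output satisfies $A^\sigma\le0$, which characterizes optimality. This happens at the latest when $K\ge\kappa^*$. ∎

The operation count in Theorem 1 is free of $\gamma$, so it passes to average rewards.

**Corollary 2.** *Given a rational MDP and an integer $K\ge2$, one can find with $\mathrm{poly}(m,\log K)$ operations, on numbers of polynomial size, a policy $\sigma$ such that $\eta^\sigma\ge\eta^\pi$ for every $\pi$ with $\tau_1[D^\pi]\le K$. If one such $\pi$ is average-reward optimal or Blackwell optimal, then so is $\sigma$.*

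**Proof of Corollary 2.** Apply Theorem 1 at the discount factor $\gamma_0$ of Lemma 1. Since $\kappa^\pi_{\gamma_0}\le\tau_1[D^\pi]$, we get $V^\sigma_\gamma\ge V^\pi_\gamma$ at $\gamma_0$, and hence for all $\gamma\in[\gamma_0,1)$. This gives the claim on Blackwell optimality. Multiplying by $1-\gamma$ and letting $\gamma\to1$ gives the rest. ∎

The policy $\sigma$ in Theorem 1 may itself have $\kappa_\gamma^\sigma>K$. The next lemma shows that this freedom is necessary unless $\mathrm P=\mathrm{NP}$.

**Lemma 8.** *Given a rational discounted MDP, an integer $K$ in binary, a state $x$ and a threshold $\theta$, it is NP-hard to decide whether some policy has both $\kappa_\gamma^\pi\le K$ and $V_\gamma^\pi(x)\ge\theta$.*

**Proof of Lemma 8.** Take a subset-sum instance with positive integers $w_1,\dots,w_\ell$ and target $B$. Use states $1,\dots,\ell$ with reward one, and an absorbing state $\ell+1$ with reward zero. In state $i\le\ell$, one action moves to $i+1$. A second action stays with probability $w_i/(w_i+1)$ and otherwise moves to $i+1$. Set $1-\gamma=\frac12(\ell+\sum_iw_i)^{-2}$.

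Suppose $\pi$ uses the second action on the set $S$. The absorption time $\Theta$ from state 1 has mean $J=\ell+\sum_{i\in S}w_i$, and $\mathbb E\Theta^2\le2J^2$. Hence
$$J\ge V^\pi_\gamma(1)\ge J-\tfrac12(1-\gamma)\mathbb E\Theta^2\ge J-\tfrac12.$$
Row $i$ of $D^\pi$ lists the expected visits to the transient states, followed by minus their sum. This gives $\tau_1[D^\pi]=J$. Applying (4) to $(I-\gamma P^\pi)^{-1}$ gives $\tau_1[D^\pi_\gamma]\ge V_\gamma^\pi(1)$.

Thus both $\kappa_\gamma^\pi$ and $V_\gamma^\pi(1)$ lie in $[J-\frac12,J]$. With $K=\ell+B$, $x=1$ and $\theta=K-\frac12$, the two conditions hold exactly when $\sum_{i\in S}w_i=B$. ∎

## 4. Interpretation of $\kappa_\gamma^\pi$ and of Anchors

We now relate our parameters to more familiar ones. Let $t^\pi_{\rm mix}$ be the least $t\ge1$ such that all rows of $(P^\pi)^t$ are within total variation distance $1/4$ of one stationary distribution.

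**Lemma 9.** *If $t^\pi_{\rm mix}$ is finite, then $\kappa^\pi_\gamma\le\tau_1[D^\pi]\le2t^\pi_{\rm mix}$.*

**Proof of Lemma 9.** We have $\tau_1[(P^\pi)^{t^\pi_{\rm mix}}]\le\frac12$, and $\tau_1$ is submultiplicative on stochastic matrices. For $u^Te=0$ we have $u^TD^\pi=\sum_{t\ge0}u^T(P^\pi)^t$. Therefore $\tau_1[D^\pi]\le\sum_{t\ge0}2^{-\lfloor t/t^\pi_{\rm mix}\rfloor}=2t^\pi_{\rm mix}$. ∎

Corollaries 1 and 2 now answer the question from the introduction.

**Corollary 3.** *Fix $c>0$. Discounted and average-reward MDPs in which some optimal policy has mixing time at most $2^{m^c}$ can be solved in strongly polynomial time.*

The other policies may be periodic, multichain or arbitrarily slow. No bound is needed on the smallest transition probability or on the subdeterminants of the constraint matrix.

Theorem 2 also applies when a classical structural assumption holds for the policy $\pi$ alone.

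- *Renewal state.* If $\pi$ reaches a state $z$ from everywhere within $T$ expected steps, then it is $(1,T)$-anchored, with $z$ as the only anchor.
- *Few random actions.* Suppose at most $k$ actions of $\pi$ have more than one successor. Take their states as anchors, and take any one state in each class that contains none of them. Then $\pi$ is $(\max\{k,1\},n)$-anchored. This includes deterministic MDPs, even with action-dependent discount factors.
- *No tiny probabilities.* If all positive entries of $P^\pi$ are at least $\rho$, then $\pi$ is $(1,n\rho^{-n})$-anchored, with any one state of each class as its anchor.

In these cases we weaken the hypotheses of the specialized algorithms; we do not improve their running times.

Finally, the number of anchors is controlled by the number of eigenvalues near one.

**Lemma 10.** *Let $K\ge1$. Suppose that for every class $C$ of $M^\pi$, the matrix $M^\pi_C$ has at most $k$ eigenvalues $\lambda$, counted with multiplicity, such that $|1-\lambda|<1/K$. Then $\pi$ is $(k,n(4K)^n)$-anchored.*

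**Proof of Lemma 10.** The eigenvalues $\nu_i$ of $L=I-M_C^\pi$ have positive real parts. Suppose $j\le k$ of them have modulus less than $1/K$. This group of eigenvalues and its complement are both closed under conjugation. So $\det(sI+L)=\prod_i(s+\nu_i)$ splits into two monic polynomials with nonnegative coefficients. The first has degree $j$, and the second has constant term at least $K^{-n}$. The coefficient of $s^j$ in the product is thus at least $K^{-n}$.

That coefficient is the sum of the at most $2^n$ principal minors of $L$ of order $|C|-j$. Hence some $Z\subseteq C$ with $|Z|=j$ satisfies $\det(I-M^\pi_{C\setminus Z})\ge(2K)^{-n}$. The rows of this matrix have one-norm at most 2, so its cofactors are at most $2^n$ in absolute value. Every entry of its inverse is then at most $(4K)^n$. ∎

For $|\lambda|\le1$ we have $|1-\lambda|\le|1-\gamma\lambda|+(1-\gamma)\le2|1-\gamma\lambda|$. So if $P^\pi$ meets the spectral condition with $K$, then $\gamma P^\pi$ meets it with $2K$ for every $\gamma$.

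The degree of the polynomial in Theorem 2 grows with $k$. What remains of the question in [2] is therefore the case in which every optimal policy has, inside a single communicating class, an unbounded number of eigenvalues closer to one than $2^{-\mathrm{poly}(m)}$.

## References

[1] Y. Ye. A new complexity result on solving the Markov decision problem. *Mathematics of Operations Research*, 30(3), 2005.

[2] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.

[3] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[4] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3), 2016.

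[5] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

[6] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[7] Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[8] O. Madani, M. Thorup, and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *ACM Transactions on Algorithms*, 6(2), 2010.

[9] I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4), 2015.

[10] M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.

[11] E. A. Feinberg and J. Huang. On the reduction of total-cost and average-cost MDPs to discounted MDPs. arXiv:1507.00664, 2015.

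[12] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2), 1986.

[13] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

[14] D. Dadush, B. Natura, and L. A. Végh. Revisiting Tardos's framework for linear programming: Faster exact solutions using approximate solvers. *FOCS*, 2020.

[15] J. G. Dai and M. Gluzman. Refined policy improvement bounds for MDPs. arXiv preprint, July 2021.

[16] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4), 1979.

[17] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[18] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

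[19] L. G. Khachiyan. A polynomial algorithm in linear programming. *Doklady Akademii Nauk SSSR*, 244, 1979.

[20] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2005.

[21] J. Grand-Clément and M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. *NeurIPS*, 2023.

[22] C. D. Meyer. The role of the group generalized inverse in the theory of finite Markov chains. *SIAM Review*, 17(3), 1975.

[23] E. Seneta. Sensitivity analysis, ergodicity coefficients, and rank-one updates for finite Markov chains. In *Numerical Solution of Markov Chains*, Marcel Dekker, 1991.
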